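# A Short Proof of the Quantile Theorem for M-Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a population loss has several global minimizers, a sample favors one of them by chance. Eltzner's test for uniqueness rests on a theorem which compares the probability of a large chance lead with the probability that the bootstrap reverses that lead. We give a short, self-contained proof of this theorem and of the underlying central limit theorem for the minimum loss, the M-variance. The main observation is that the limiting error probability is a convex function of the level α which equals 0 at α = 0 and 1 at α = 1. One argument therefore covers every number of minimizers, without a restriction to small α. The proof needs only second moments and does not involve the estimated covariance.

## 1 Introduction

Limit theorems for M-estimators usually presuppose that the population loss, or *Fréchet function*, has a single minimizer, the *descriptor*. This can fail for means on spheres, in non-linear regression and in mixture models. The minimum value of the loss, the *M-variance*, is better behaved than its minimizer. Its asymptotics were studied by Shapiro (1991) for stochastic programs and by Dubey and Müller (2019) on metric spaces. Eltzner (2020), cited as [E] below, uses it to test the null hypothesis that there are $m\ge2$ descriptors $\mu^1,\dots,\mu^m$. For the related problem of confidence sets for all minimizers, see Miyazaki (2026).

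The test is based on two probabilities. Let $\widehat V_n^i$ be the minimum sample loss near $\mu^i$. Let $\zeta_n(\alpha)$ be the probability that one $\widehat V_n^i$ lies below each of the others by at least the critical margin of a two-sided level $\alpha$ comparison. Let $\xi_n(\alpha)$ be the probability that a bootstrap sample overturns the winner, given that all its leads are close to these margins. The main result of [E], Theorem 3.15, states that
$$\lim_{n\to\infty}2\xi_n(\alpha)\ \ge\ \alpha\ \ge\ \lim_{n\to\infty}\zeta_n(\alpha),$$
where for $m\ge4$ the second inequality is claimed for sufficiently small $\alpha$.

The proof in [E] derives a central limit theorem (CLT) for the M-variances from bracketing entropy bounds. It then derives a second CLT, for their estimated covariance, under a stronger moment assumption. The remaining Gaussian inequality is treated separately for $m=2$, $m=3$ and $m\ge4$, the last case by the divergence theorem and projection onto cones.

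The Gaussian inequality also belongs to the theory of rank verification, see Gutmann and Maymin (1987), Hung and Fithian (2019) and Goldwasser et al. (2025). For all $m$, $\alpha$ and covariances it follows from Theorems 1 and 2 of Sood (2025), so its validity for all $\alpha$ is not new. Sood, who also allows unequal means, conditions on the winner, computes truncated normal p-values and bounds them by a case distinction and monotonicity of Mills' ratio.

Our proof has three steps.

1. The limit of $\zeta_n$ is convex and has the values 0 and 1 at the ends of $[0,1]$. Convexity follows from one regression and the fact that correlations are at most one. No truncated laws, tail estimates or cases are needed.
2. The bootstrap loss is a sample loss with weights independent of the data. If it is centered at the *population* loss, one elementary bound treats sample and bootstrap together. This takes the place of the bracketing argument in [E], and of the usual route through a Donsker theorem, its bootstrap version (Giné and Zinn, 1990) and the functional delta method.
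3. The resulting joint CLT holds uniformly over boxes. The conditional probability $\xi_n$ is determined by a ratio of two box probabilities, so the second CLT and its moment assumption are unnecessary.

The regression in step 1 is the classical device for the density of a Gaussian maximum, see Ylvisaker (1968) and Chernozhukov et al. (2015). We are not aware of an earlier use of it for this inequality. Step 2 uses standard symmetrization and chaining (van der Vaart and Wellner, 1996), the localization of Dubey and Müller (2019) and [E], and the bootstrap CLT for means of Bickel and Freedman (1981). We prove each of these in the form needed. The bootstrap for finitely many tied parameters was studied by Hall and Miller (2009).

Section 2 and Appendix A contain the whole proof. Section 3 is a separate application to the size of the test.

## 2 M-Variance Asymptotics on a Manifold

### 2.1 Preliminaries

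Let $Q$ be a topological space, $(\mathcal P,d)$ a separable metric space and $\rho:\mathcal P\times Q\to\mathbb R$ continuous. Let $X,X_1,X_2,\dots$ be i.i.d. in $Q$, and draw $X_1^*,\dots,X_n^*$ with replacement from $X_1,\dots,X_n$. Put
$$F(\theta)=\mathbb E[\rho(\theta,X)],\qquad F_n(\theta)=\frac1n\sum_{k=1}^n\rho(\theta,X_k),\qquad F_n^*(\theta)=\frac1n\sum_{k=1}^n\rho(\theta,X_k^*).$$
Probabilities and $o_P$ terms refer to sampling and resampling together.

**Assumption 2.1 (Finitely Many Descriptors).** The function $F$ attains its infimum $V$ exactly at $\mu^1,\dots,\mu^m$. Each $\mu^i$ has a neighborhood which is a $p$-dimensional Riemannian manifold. The radius $\delta>0$ is fixed so that the ball $\{x\in\mathbb R^p:|x|\le\delta\}$ lies in the domain of the exponential chart at $\mu^i$ and its image $K_i$ contains no other $\mu^j$.

Write $\tau^i(x,y)=\rho(\exp_{\mu^i}(x),y)$ and $\tau=(\tau^1,\dots,\tau^m)^T$.

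**Assumption 2.2 (Hölder Continuity).** The matrix $\Sigma=\operatorname{Cov}[\tau(0,X)]$ exists. For each $i$ there are $\beta\in(0,1]$ and a measurable $\dot\tau^i$ with $\mathbb E[\dot\tau^i(X)^2]<\infty$ such that, for $|x|,|x'|\le\delta$,
$$|\tau^i(x,X)-\tau^i(x',X)|\le\dot\tau^i(X)\,|x-x'|^\beta\quad\text{a.s.}$$

By continuity of $\rho$, one null set serves for all $x,x'$.

**Assumption 2.3 (Full Rank).** The matrix $\Sigma$ is invertible.

These are Assumptions 2.3, 3.1, 3.2(ii) and 3.6 of [E]. We have spelled out two points which are implicit there, namely that $\Sigma$ exists and that $\delta$ is small enough for the charts. Strong consistency, differentiability of the loss and the moment Assumption 3.12 of [E] are not needed.

The sample and bootstrap M-variances are the vectors $\widehat V_n,V_n^*\in\mathbb R^m$ with entries
$$\widehat V_n^i=\min_{K_i}F_n,\qquad V_n^{*,i}=\min_{K_i}F_n^*.$$
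By continuity these equal the infima over the open balls, and hence the values at any selections of local minimizers, as used in [E]. The proofs are unchanged for infima over any fixed subset of $K_i$ containing $\mu^i$, such as a metric ball. (In the definition of the bootstrap M-variance in [E] we read $G^{*,i}_{n,k}$ for $G^{*,i}_n$, as Corollary 3.10 there requires.)

### 2.2 A Joint CLT for Sample and Bootstrap M-Variance

Let $Z,Z^1,Z^2,\dots$ be independent $\mathcal N(0,\Sigma)$ vectors and $\mathbf 1=(1,\dots,1)^T$. The first component of the following result is Theorem 3.4 of [E].

**Theorem 2.4 (M-Variance Asymptotics).** *Under Assumptions 2.1 and 2.2, let $V_n^{*1},\dots,V_n^{*B}$ be the M-variance vectors of a fixed number $B$ of independently drawn bootstrap samples. Then*
$$\sqrt n\,\big(\widehat V_n-V\mathbf 1,\ V_n^{*1}-\widehat V_n,\ \dots,\ V_n^{*B}-\widehat V_n\big)\ \xrightarrow{\mathcal D}\ (Z,Z^1,\dots,Z^B).$$

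*Proof.* Put $Y_k=\tau(0,X_k)-V\mathbf 1$, with sample mean $\bar Y_n$ and bootstrap means $\bar Y_n^{*b}$. By Proposition A.2, each minimum may be replaced by the value at $\mu^i$:
$$\widehat V_n-V\mathbf 1=\bar Y_n+o_P(n^{-1/2}),\qquad V_n^{*b}-V\mathbf 1=\bar Y_n^{*b}+o_P(n^{-1/2}).$$
It thus suffices to prove the claim for the means.

Since $\mathbb E|Y_1|^2<\infty$, almost surely the empirical covariance of $Y_1,\dots,Y_n$ tends to $\Sigma$ and $\max_{k\le n}|Y_k|=o(\sqrt n)$. By Lindeberg's theorem, the conditional characteristic function $\psi_n(u)$ of $\sqrt n(\bar Y_n^{*b}-\bar Y_n)$ given the sample tends almost surely to $\psi(u)=e^{-u^T\Sigma u/2}$. By dominated convergence and the ordinary CLT, the joint characteristic function satisfies
$$\mathbb E\Big[e^{\mathrm i\sqrt n\,u_0^T\bar Y_n}\prod_{b=1}^B\psi_n(u_b)\Big]\to\prod_{b=0}^B\psi(u_b).\qquad\square$$

### 2.3 Convergence of Quantiles

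Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $t_\alpha=\Phi^{-1}(1-\alpha/2)$. For $i\ne j$ and $z\in\mathbb R^m$ define the standardized lead
$$D_{ij}(z)=\frac{z_j-z_i}{\sqrt{W^{ij}}},\qquad W^{ij}=\operatorname{Var}[Z_j-Z_i].$$
In this notation the sets of [E] are
$$A_{n,i}^\alpha=\{z:\sqrt n\,D_{ij}(z)\ge t_\alpha\ \ \forall j\ne i\},\qquad A_{n,i}^{\alpha,\varepsilon}=\{z:t_\alpha\le\sqrt n\,D_{ij}(z)\le(1+\varepsilon)t_\alpha\ \ \forall j\ne i\}.$$
In particular, $z\in A_{n,i}^1$ means that $z_i$ is a smallest coordinate. Finally, put
$$\zeta(\alpha)=\sum_{i=1}^m\mathbb P\Big(\min_{j\ne i}D_{ij}(Z)\ge t_\alpha\Big).$$

**Theorem 2.5 (Convergence of Quantiles).** *Let Assumptions 2.1–2.3 hold with $m\ge2$. For every $\alpha\in[0,1]$,*
$$\lim_{n\to\infty}\sum_{i=1}^m\mathbb P\big(\widehat V_n\in A_{n,i}^\alpha\big)=\zeta(\alpha)\le\alpha.\tag{1}$$
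*There is a single sequence $\varepsilon_n\to0$ such that, for every $i$ and every $\alpha\in(0,1)$,*
$$\lim_{n\to\infty}2\,\mathbb P\big(V_n^*\notin A_{n,i}^1\ \big|\ \widehat V_n\in A_{n,i}^{\alpha,\varepsilon_n}\big)=2\,\mathbb P\Big(\min_{j\ne i}D_{ij}(Z)<-t_\alpha\Big)\ge\alpha.\tag{2}$$
*For $m=2$ both inequalities are equalities.*

*Proof.* Fix $i$. Let $U_n,U_n^*,U,U'\in\mathbb R^{m-1}$ be the images of $\sqrt n\,\widehat V_n$, $\sqrt n\,V_n^*$, $Z$, $Z^1$ under the linear map $(D_{ij})_{j\ne i}$. This map is onto and sends $\mathbf 1$ to $0$. Hence Theorem 2.4 gives
$$(U_n,U_n^*)\xrightarrow{\mathcal D}(U,U+U'),$$
and the limit is a non-degenerate Gaussian vector. This yields the limit in (1). The inequality in (1), and equality for $m=2$, are Lemma A.3.

By Pólya's theorem, convergence in distribution to a law with a density is uniform over boxes, that is, over products of intervals. Thus
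$$\eta_n:=\max_i\ \sup_{R\text{ box}}\big|\mathbb P\big((U_n,U_n^*)\in R\big)-\mathbb P\big((U,U+U')\in R\big)\big|\to0.$$
Set $\varepsilon_n=(\eta_n+1/n)^{1/m}$. Write $t=t_\alpha\in(0,\infty)$ and $J_n=[t,(1+\varepsilon_n)t]^{m-1}$. Since $U$ has a positive continuous density, $\mathbb P(U\in J_n)$ is of exact order $\varepsilon_n^{m-1}$, whereas $\eta_n\le\varepsilon_n^m$. So $\mathbb P(U_n\in J_n)>0$ for large $n$, and dividing two box probabilities gives
$$\mathbb P(U_n^*\ge0\mid U_n\in J_n)=\mathbb P(U+U'\ge0\mid U\in J_n)+O(\varepsilon_n).$$
Here inequalities are understood coordinatewise. By independence, the probability on the right lies between $\mathbb P(U'\ge-t)$ and $\mathbb P(U'\ge-(1+\varepsilon_n)t)$, so it converges to the former. Taking complements gives the limit in (2).

Each of the $m-1$ events $\{D_{ij}(Z)<-t\}$ has probability $\alpha/2$. This gives the inequality in (2), and equality for $m=2$. $\square$

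**Remark 2.6.** In [E] the inequality (2) is stated for $\alpha\in[0,1]$, but the endpoints have to be omitted. For $\alpha=0$ the conditioning event is empty. For $\alpha=1$ it is an exact tie, which typically has probability zero.

Even when the tie has positive probability, the inequality can fail. Take $\mathcal P=[-1,1]\times\{1,2\}$, $Q=\mathbb R^2$ and $\rho((x,i),y)=x^2+y_i$. Let $X$ be $0$ with probability $1/2$ and standard normal otherwise. Up to a null set, a tie means that all observations vanish. The bootstrap then ties as well, so the conditional probability in (2) is $0$.

With the window $[t_\alpha,t_\alpha+\varepsilon_n]$ in place of $[t_\alpha,(1+\varepsilon_n)t_\alpha]$, the proof above covers $\alpha=1$ without change.

## 3 Hypothesis Test

The same tools give the size of the test, without a CLT for the descriptors. Let $\widehat\mu_n$ and $\mu_n^{*1},\dots,\mu_n^{*B}$ be measurable global minimizers of the sample and bootstrap Fréchet functions. The test uses their distances, perturbed by noise of variance $n^{-1/2}$:
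$$d_b=d(\widehat\mu_n,\mu_n^{*b})+s_nN_b,\qquad s_n=n^{-1/4}.$$
The $N_b$ are i.i.d. standard normal and independent of everything else.

The multiscale method of Dümbgen and Walther (2008) considers the intervals $(u,v)$ which have endpoints among the $d_b$ and contain at least one $d_b$. Such an interval receives the score
$$\sum_{u<d_b<v}\Big(2\,\frac{d_b-u}{v-u}-1\Big).$$
It is *rising* if the score exceeds a critical value, and *falling* if the negative of the score does. We use two facts from Sections 2 and 3 of that paper, for the level $\alpha_{\rm MS}$.

* **(M1)** The critical values depend only on $B$, $\alpha_{\rm MS}$ and the number of points in the interval. For fixed $\alpha_{\rm MS}$ they are uniformly $O(\sqrt B)$.
* **(M2)** For an i.i.d. sample from a density $f$, the following holds with probability at least $1-\alpha_{\rm MS}$. No interval on which $f$ is nonincreasing is rising, and no interval on which $f$ is nondecreasing is falling.

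Let $d_-$ be the smallest right endpoint of a falling interval. Let $d_+$ be the smallest left endpoint above $d_-$ of an inclusion-minimal rising interval, with $\min\emptyset=\infty$. The test rejects non-uniqueness if
$$T_d:=\tfrac2B\,\#\{b:d_b>d_+\}<\alpha.$$

**Assumption 3.1.** (i) There is $c>0$ with $F(\theta)-V\ge c\,d(\theta,\mu^i)^2$ on each $K_i$. (ii) With probability tending to one, $\widehat\mu_n$ and $\mu_n^{*1}$ lie in $\bigcup_iK_i$.

For the Riemannian distance, (i) follows from the quadratic expansion assumed in [E]. Part (ii) is the consistency of sample and bootstrap descriptors, which [E] assumes for the sample and uses implicitly for the bootstrap.

**Theorem 3.2 (Asymptotic Test Size).** *Let Assumptions 2.1–2.3 and 3.1 hold with $m\ge2$, and let $\alpha\in(0,1)$. There is $C\ge1-\alpha$, with equality for $m=2$, such that*
$$\lim_{\alpha_{\rm MS}\to0}\ \limsup_{B\to\infty}\ \limsup_{n\to\infty}\ \big|\mathbb P(T_d\ge\alpha)-C\big|=0.$$

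*Proof.* Let $I$ and $I_b$ be the indices of the smallest coordinates of $Z$ and $Z+Z^b$. By Theorem 2.4, the corresponding indices for $\widehat V_n,V_n^{*1},\dots,V_n^{*B}$ converge to $(I,I_1,\dots,I_B)$ in law, hence in total variation. By Assumption 3.1 and Proposition A.2, each global minimizer is within $o_P(s_n)$ of the $\mu^i$ with its index. Shifting the independent noise by $o_P(s_n)$ changes the law of $(d_1,\dots,d_B)$ by $o(1)$ in total variation. We may therefore suppose that
$$d_b=d(\mu^I,\mu^{I_b})+s_nN_b.$$
Given $Z$, this is an i.i.d. sample from a normal mixture with weights $\pi_j(Z)=\mathbb P(I_1=j\mid Z)>0$.

Condition on $Z$. Call $d_b$ *near* if $I_b=I$ and *far* otherwise. Put $L=\lceil B^{2/3}\rceil$, let $v$ be the largest near point and $v'$ the $L$-th smallest far point. The assertions in the next two paragraphs hold with probability tending to one as $n\to\infty$ and then $B\to\infty$.

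By the law of large numbers, the interval from the first point above $0$ to the first point above $s_n$ has score
$$B\Big(\pi_I(Z)\int_0^1(2x-1)\varphi(x)\,dx+o(1)\Big).$$
The integral is negative, so this interval is falling by (M1), and $d_-<v$. The point $v'$ belongs to the closest far cluster, so the score of $(v,v')$ tends to $L-1$ as $n\to\infty$. By (M1) this interval is rising, and it contains a minimal rising interval. Hence $d_+\le v'$, and at most $L$ far points are not counted in $T_d$.

On the event in (M2) we have $d_->0$, because the mixture density increases on $(-\infty,0]$. For small $s_n$ the density decreases between any two positive near points, since the other components are exponentially small there. So the minimal rising interval starting at $d_+$ ends at a far point. As $n\to\infty$, each near point inside it contributes $-1+o(1)$ to the score. If there were more than $L$ of them, moving the left end to $v$ would remove these terms and change the others by $o(1)$. By (M1) the smaller interval would still be rising, contradicting minimality. Hence at most $L$ near points are counted in $T_d$.

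Outside an event of asymptotic probability at most $\alpha_{\rm MS}$, the statistic $T_d$ therefore tends to $T=2(1-\pi_I(Z))$. This variable has no atoms, since $\pi_i(z)$ is strictly decreasing in $z_i$ and $Z$ has a density. The limit thus holds with $C=\mathbb P(T\ge\alpha)$.

Given $Z$, coordinate $j$ of $Z+Z^1$ lies below coordinate $I$ with probability $\Phi(-D_{Ij}(Z))$. So $T<\alpha$ implies $\min_{j\ne I}D_{Ij}(Z)>t_\alpha$, and for $m=2$ the two events coincide. Lemma A.3 gives $1-C\le\zeta(\alpha)\le\alpha$, with equalities for $m=2$. $\square$

**Remark 3.3.** Theorem 3.2 is a precise version of Theorem 4.8 of [E], without the restriction to small $\alpha$. We have taken the limits in the order listed there, read $n^{-1/2}$ as the variance of the noise, and used minimal intervals, as displayed by Dümbgen and Walther. The argument in [E] instead treats $n^{-1/2}$ as a standard deviation and takes $B\propto n$. We make no claim for that regime. Section 2 does not depend on these choices.

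## Appendix A. Auxiliary Results

### A.1 Results Used in the Proof of Theorem 2.4

We work under Assumptions 2.1 and 2.2, fix $i$ and omit it from the notation. Let $w=(w_1,\dots,w_n)$ be weights independent of the sample, with $\sum_kw_k=n$ and $\mathbb E[w_k^2]\le2$. Put
$$H_n(x)=\frac1n\sum_{k=1}^nw_k\tau(x,X_k),\qquad G(x)=\mathbb E[\tau(x,X)],$$
$$\Delta_n(r)=\sup_{|x|\le r}\big|H_n(x)-H_n(0)-G(x)+G(0)\big|.$$
In the chart, $H_n$ is $F_n$ if all $w_k=1$. It is $F_n^*$ if $w_k$ counts how often the index $k$ is drawn, in which case $\mathbb E[w_k^2]=2-1/n$.

**Lemma A.1.** *There is a constant $C_0$ with $\mathbb E[\Delta_n(r)]\le C_0\,r^\beta/\sqrt n$ for all $n$ and $0<r\le\delta$.*

*Proof.* Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. For vectors $a^1,\dots,a^M\in\mathbb R^n$ of length at most $R$, Jensen's inequality and $\cosh u\le e^{u^2/2}$ give $\exp(\lambda\,\mathbb E\max_j|\sigma^Ta^j|)\le2Me^{\lambda^2R^2/2}$. Optimizing over $\lambda>0$ yields
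$$\mathbb E\max_j|\sigma^Ta^j|\le R\sqrt{2\log(2M)}.\tag{3}$$

Put $f_x=\tau(x,\cdot)-\tau(0,\cdot)$ and $S(x)=\sum_k\sigma_kw_kf_x(X_k)$, and let $(X_k')$ be an independent copy of the sample. By $\sum_kw_k=n$ and Jensen's inequality,
$$n\,\mathbb E[\Delta_n(r)]\le\mathbb E\sup_{|x|\le r}\Big|\sum_kw_k\big(f_x(X_k)-f_x(X_k')\big)\Big|\le2\,\mathbb E\sup_{|x|\le r}|S(x)|.$$
The last step uses that exchanging $X_k$ and $X_k'$ changes the sign of the $k$-th term and preserves the joint law.

For $|x|\le r$, obtain $x_l$ by rounding each coordinate of $x$ toward zero to a multiple of $2^{1-l}r$. Then $x_0=0$, $|x_l|\le r$ and $x_l\to x$, so
$$S(x)=\sum_{l\ge1}\big(S(x_l)-S(x_{l-1})\big).$$
The point $x_l$ takes at most $3^{lp}$ values, determines $x_{l-1}$, and is within $2^{1-l}r\sqrt p$ of it. Condition on weights and sample, and put $\Lambda^2=\sum_kw_k^2\dot\tau(X_k)^2$. Applying (3) and the Hölder condition for each $l$ gives
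$$\mathbb E_\sigma\sup_{|x|\le r}|S(x)|\le\Lambda\,r^\beta\sum_{l\ge1}\big(2^{1-l}\sqrt p\big)^\beta\sqrt{2\log(2\cdot3^{lp})}.$$
The series converges, and $\mathbb E[\Lambda]\le(2n\,\mathbb E[\dot\tau(X)^2])^{1/2}$. $\square$

**Proposition A.2 (Preparation for the CLT).** *Uniformly over all $|x|\le\delta$ with $H_n(x)\le H_n(0)$, both $H_n(0)-H_n(x)$ and $G(x)-V$ are $o_P(n^{-1/2})$. In particular,*
$$\min_{|x|\le\delta}H_n(x)=H_n(0)+o_P(n^{-1/2}).$$

*Proof.* For such $x$ both quantities are nonnegative, and their sum is at most $\Delta_n(|x|)$. Fix $0<r<\delta$. The function $G$ is continuous and attains $V$ only at $0$, so $g=\min_{r\le|x|\le\delta}G(x)-V$ is positive. If $\Delta_n(\delta)<g$, then every such $x$ has $|x|<r$, and the sum is at most $\Delta_n(r)$. By Markov's inequality and Lemma A.1, the probability that the sum exceeds $\eta/\sqrt n$ for some such $x$ is therefore at most
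$$\frac{C_0\,\delta^\beta}{g\sqrt n}+\frac{C_0\,r^\beta}{\eta}$$
for any $\eta>0$. Let $n\to\infty$ and then $r\to0$. $\square$

### A.2 The Error Probability for $m$ Minima

**Lemma A.3 (Convexity).** *Let $m\ge2$ and let $\Sigma$ be invertible. Then $\zeta$ is convex on $[0,1]$, with $\zeta(0)=0$ and $\zeta(1)=1$. Hence $\zeta(\alpha)\le\alpha$. For $m=2$ equality holds.*

*Proof.* Write $D_{ij}$ for the standard normal variable $D_{ij}(Z)$. For distinct $i,j,k$ let $r_{ijk}\le1$ be the correlation of $D_{ij}$ and $D_{ik}$. The residuals $R_{ijk}=D_{ik}-r_{ijk}D_{ij}$, $k\notin\{i,j\}$, are jointly independent of $D_{ij}$, and
$$D_{ik}\ge D_{ij}\iff R_{ijk}\ge(1-r_{ijk})D_{ij}.$$
Splitting each term of $\zeta$ according to the almost surely unique $j$ which attains the minimum gives
$$\zeta(\alpha)=\int_{t_\alpha}^\infty h(s)\varphi(s)\,ds=\frac12\int_0^\alpha h(t_a)\,da,$$
where
$$h(s)=\sum_i\sum_{j\ne i}\mathbb P\big(R_{ijk}\ge(1-r_{ijk})s\ \ \forall k\notin\{i,j\}\big).$$
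Both $h$ and $a\mapsto t_a$ are nonincreasing. So $a\mapsto h(t_a)$ is nondecreasing, and $\zeta$ is convex with $\zeta(0)=0$. Since $t_1=0$ and exactly one coordinate of $Z$ is smallest almost surely, $\zeta(1)=1$. For $m=2$ we have $h\equiv2$, so $\zeta(\alpha)=\alpha$. $\square$

## References

Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* 9, 1196–1217.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* 162, 47–70.

Dubey, P. and Müller, H.-G. (2019). Fréchet analysis of variance for random objects. *Biometrika* 106, 803–821.

Dümbgen, L. and Walther, G. (2008). Multiscale inference about a density. *Ann. Statist.* 36, 1758–1785.

[E] Eltzner, B. (2020). M-variance asymptotics and uniqueness of descriptors. arXiv:2011.14762. Statement numbers refer to the version with this title. The first version was titled *Testing for uniqueness of estimators*.

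Giné, E. and Zinn, J. (1990). Bootstrapping general empirical measures. *Ann. Probab.* 18, 851–869.

Goldwasser, J., Fithian, W. and Hooker, G. (2025). Gaussian rank verification. arXiv:2501.14142.

Gutmann, S. and Maymin, Z. (1987). Is the selected population the best? *Ann. Statist.* 15, 456–461.

Hall, P. and Miller, H. (2009). Using the bootstrap to quantify the authority of an empirical ranking. *Ann. Statist.* 37, 3929–3959.

Hung, K. and Fithian, W. (2019). Rank verification for exponential families. *Ann. Statist.* 47, 758–782.

Miyazaki, R. (2026). Inference for Fréchet mean sets. arXiv:2610.18646.

Shapiro, A. (1991). Asymptotic analysis of stochastic programs. *Ann. Oper. Res.* 30, 169–186.

Sood, A. (2025). Powerful rank verification for multivariate Gaussian data with any covariance structure. arXiv:2503.01065.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

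Ylvisaker, D. (1968). A note on the absence of tangencies in Gaussian sample paths. *Ann. Math. Statist.* 39, 261–262.
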